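\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\def\calA{{\cal A}} \def\calF{{\cal F}} \def\calL{{\cal L}}
\def\calN{{\cal N}} \def\calO{{\cal O}} \def\calX{{\cal X}}
\def\eps{\varepsilon}
\def\tO{\widetilde O}
\def\bx{{\boldsymbol x}} \def\bz{{\boldsymbol z}} \def\ba{{\boldsymbol a}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\OPT{{\rm OPT}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\def\myparagraph#1{\medskip\noindent{\bf #1~~}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Paying only for ambiguous boundaries in MAP relaxations}
\author{Claude}
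\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study LP relaxations of MAP inference for energies of any order with finite costs and a common label set. Suppose that the costs of non-constant labelings of each factor may be perturbed by an $\eps$ fraction of its strength. We call a factor {\em ambiguous} unless all optimal solutions of all perturbed relaxations agree that it is constant, or agree on its labeling.

For the basic relaxation with polynomially bounded strengths, we give a randomized algorithm whose duality gap is at most $\zeta$ plus $\eps$ times the total strength of the ambiguous factors. It uses $\tO(N/\eps^3)$ arithmetic operations, where $N$ is the cost of one message passing sweep and the dependence on $1/\zeta$ is polylogarithmic. With an additional factor that is polynomial in the numbers of labels and of ambiguous factors, the gap drops to $\zeta$. If no factor is ambiguous, the first algorithm finds an exact MAP labeling. No metric or submodularity assumption is made. The results extend to tighter relaxations with nested factors if all strengths are taken equal, with an overhead polynomial in the largest table size and node degree.
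\end{abstract}

\section{Introduction}

We consider MAP inference in a graphical model, that is, the minimization of a sum of terms each of which involves a few discrete variables. A standard approach is to solve a linear programming (LP) relaxation by passing messages. Among the fastest methods in practice are TRW-S~\cite{Kol06} and its higher-order generalization, Kolmogorov's SRMP~\cite{Kol15}. Their sweeps can carry information across a whole image region. However, they can stop at a suboptimal point.

Methods based on smoothing do reach the optimum~\cite{JGK10,SKSS11,LPBJ20}. The known bounds on their number of sweeps grow polynomially with the ratio between the size of the model and the desired duality gap. On an image, a few sweeps are therefore only guaranteed to give an error proportional to the {\em area}. High accuracy on all instances is too much to ask, since the relaxation is as hard as general linear programming~\cite{PW15}. Yet a typical solution consists of large uniform regions, and only a part of the boundary between them is in doubt. We show that it is possible to pay for this part only.

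Let $N$ be the cost of one sweep over explicit cost tables, and let the {\em strength} of a non-unary factor be an upper bound on the range of its costs. For the basic relaxation, with finite costs and polynomially bounded strengths, we prove the following.
\begin{itemize}
\item In time $\tO(N/\eps^3)$ one can find primal and dual solutions whose gap is at most $\zeta$ plus $\eps$ times the weighted {\em boundary length} of the primal solution (Theorem~\ref{th:boundary}). Here $\tO$ hides powers of $\log(N/\eps\zeta)$.
\item In the same time, the boundary length can be replaced with the strength of the {\em ambiguous} factors, those at which the boundary is fractional or is sensitive to $\eps$-perturbations. If there are none, we obtain an exact MAP labeling (Theorem~\ref{th:main}(a,c)).
\item The relaxation can be solved to accuracy $\zeta$ in time $\tO(N/\eps^3)$ times a polynomial in the numbers of labels and of ambiguous factors (Theorem~\ref{th:main}(b)). It does not have to be tight.
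\end{itemize}
The factors can have any order and can be repulsive or asymmetric. The unary terms can be arbitrarily large. We also cover the relaxations with nested factors for which SRMP was designed. For these we take all strengths equal, and the time grows by a polynomial in the largest table size and node degree.

The conclusions of~\cite{Kol15} suggest weighting edges by their strengths, and developing a smoothed method for higher-order models. Our algorithm does both, although it is not a coordinate ascent. It runs upward and downward passes over an auxiliary tree whose leaves are the factors. Its main ingredient is a way of smoothing these passes: at each decision we add noise to the {\em price of a unit of boundary} in the subtree below, rather than to the costs. Each alternative is then perturbed in proportion to the amount by which messages can affect it.

The results are theoretical. We count operations on real numbers, the logarithmic factors are large, and we report no experiments. If a constant fraction of the model is both on the boundary and ambiguous, the bounds for accelerated smoothing have a better dependence on $\eps$.

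\myparagraph{Related work}
We use the family of relaxations of Werner~\cite{Wer10}. Vor\'a\v{c}ek and Werner~\cite{VW24} proved that max-sum diffusion and max-marginal averaging converge to a fixed point, which need not be optimal. Lee, Pacchiano and Jordan~\cite{LPJ20} bounded the time that smoothed message passing needs to recover the MAP labeling when the relaxation is tight.

The closest work in technique concerns undirected maximum flow~\cite{She13,KLOS14,Pen16}. Preconditioning by a small family of cuts is Sherman's idea~\cite{She13}, and we use the hierarchy of R\"acke, Shah and T\"aubig~\cite{RST14} as a black box. For the minimum cut problem, guarantees in the spirit of Theorem~\ref{th:boundary} are given by fair cuts~\cite{LNPS23}, and fast exact algorithms are now available~\cite{CKL22,MF26}. We claim nothing new for that case.

Perturbation stability was introduced by Bilu and Linial~\cite{BL12}. It has been used to explain why relaxations of multiway cut and Potts models are tight, partly tight or nearly tight~\cite{MMV14,LSV18,LSV19,LRSV21}. Those results derive properties of the LP optimum from stability of the integer problem. We instead measure the stability of the LP, and bound the time needed to solve it. Reserving an expensive solver for the undecided part of a model was proposed as a practical method in~\cite{SKSS13}. Other borrowed ideas are credited where they are used.

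\section{Background and notation}\label{sec:background}

Our notation is mostly that of~\cite{Wer10,Kol15}. Every node $v\in V$ takes a label in $L=\{0,\ldots,k-1\}$, where $k\ge2$. A {\em factor} is a non-empty set $\alpha\subseteq V$, and $\calX_\alpha=L^\alpha$ is its set of labelings. The energy is
\[
f(\bx)=\sum_{\alpha\in\calF}\bar\theta_\alpha(\bx_\alpha),
\]
where the costs are real numbers given as explicit tables. For $a\in L$ we write $\ba$ for the {\em constant} labeling $(a,\ldots,a)$ of any factor. The set of non-constant labelings of $\alpha$ is $\calN_\alpha$. For a vector $g$ we let $\osc g=\max g-\min g$.

A relaxation is specified by a set $J$ of edges $(\alpha,\beta)$ with $\alpha,\beta\in\calF$ and $\beta\subset\alpha$. By {\em beliefs} we mean any family $\mu$ of probability distributions $\mu_\alpha$ on $\calX_\alpha$. The marginal of $\mu_\alpha$ on $\beta$ is $\mu_{\alpha\to\beta}$. The relaxation is
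\[
\OPT=\min_{\mu\in\calL(J)}\ip{\bar\theta}{\mu},\qquad
\calL(J)=\{\mu\mid \mu_{\alpha\to\beta}=\mu_\beta\ \ \forall(\alpha,\beta)\in J\}.
\]
Ignoring edge directions, we assume that $(\calF,J)$ is connected and $J\ne\varnothing$. We also assume that $\calF$ contains all singletons, and that the factors containing any given node induce a connected subgraph. Thus for $\mu\in\calL(J)$ all factors agree on the marginal $\mu_v$ of a node $v$.

Let $N=\sum_{(\alpha,\beta)\in J}|\calX_\alpha|$. Let $r$ be the largest order of a factor, and let $\Delta$ be the largest number of factors containing one node. Then $2\le r\le\log_2N$ and $k|\calF|\le\sum_\alpha|\calX_\alpha|\le2N$. Throughout, $\eps,\zeta\in(0,1]$, and $\tO$ hides a polynomial in $\log(N/\eps\zeta)$. {\em Time} means the expected number of operations on reals, including $\exp$, $\ln$ and random sampling.

\myparagraph{Reparameterization and duality gap}
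Messages $m=(m_{\alpha\beta}(\bx_\beta))$ turn a cost vector $\theta$ into the vector $\theta[m]$ given by
\[
\theta[m]_\beta(\bx_\beta)=\theta_\beta(\bx_\beta)+\sum_{(\alpha,\beta)\in J}m_{\alpha\beta}(\bx_\beta)-\sum_{(\beta,\gamma)\in J}m_{\beta\gamma}(\bx_\gamma).
\]
For any beliefs $\mu$ we have
\begin{equation}\label{eq:adjoint}
\ip{\theta[m]-\theta}{\mu}=\sum_{(\alpha,\beta)\in J}\ip{m_{\alpha\beta}}{\mu_\beta-\mu_{\alpha\to\beta}}.
\end{equation}
Hence $\Phi(m)=\sum_\alpha\min\bar\theta[m]_\alpha$ is at most $\OPT$. For $\mu\in\calL(J)$ we define $\gap(\mu,m)=\ip{\bar\theta}{\mu}-\Phi(m)\ge0$.

\myparagraph{Strengths}
Each factor with $|\alpha|\ge2$ comes with an integer {\em strength} $w_\alpha\ge\osc\bar\theta_\alpha$, where $1\le w_\alpha\le|\calF|^{O(1)}$. Sums involving $w_\alpha$ run over these factors only. We treat two cases, and use $\Gamma$ for the overhead in the running time.
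\begin{itemize}
\item[I.] {\em Basic relaxation.} Here $J=\{(\alpha,\{v\})\mid v\in\alpha\in\calF,\ |\alpha|\ge2\}$ and $\Gamma=1$.
\item[II.] {\em Nested factors.} Here $J$ is any set satisfying the assumptions above, all strengths are equal to some $w$, and $\Gamma=(k^r\Delta)^{O(1)}$.
\end{itemize}

\myparagraph{Hierarchies of cuts}
For a vertex set $C$ of an undirected capacitated graph, let $c_C$ be the total capacity of the edges leaving $C$. The {\em congestion} of a flow is the largest ratio of its absolute value on an edge to the capacity of that edge.

\begin{theorem}[{\cite{RST14}; \cite[Theorem 3.3 and Corollary 3.4]{Pen16}}]\label{th:hierarchy}
Consider a connected undirected graph with $n$ vertices, $n'$ edges and capacities within a factor $\poly(n)$ of each other. Each of the following can be computed with high probability in time $n'\poly(\log n)$.\\
(i) A laminar family of vertex sets (clusters) of height $O(\log n)$, containing the full set and the singletons, with this property: every demand vector $b$ with zero sum and $|\sum_{u\in C}b_u|\le c_C$ for all clusters $C$ can be routed with congestion $O(\log^4n)$.\\
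(ii) For a given demand vector, a flow that routes it, and a cut certifying that the congestion is at most twice the optimum.
\end{theorem}

Adding clusters preserves (i). We may therefore assume that the clusters form a tree of height $D=O(\log^2n)$ in which each internal cluster has exactly two children. We let $\kappa=O(\log^4n)$, $\kappa\ge1$, bound the congestion of the flows that (ii) computes for the demands in (i).

If the graph is disconnected, we join its components by bridges, apply the theorem, and intersect the clusters with each component. This gives such a tree for every component. Indeed, the intersections of $C$ with the components have total capacity at most $c_C$, and a demand with zero sum on every component sends no flow over the bridges.

\section{Boundaries and ambiguous factors}\label{sec:results}

The {\em boundary length} of beliefs $\mu$ is
\[
\partial(\mu)=\sum_\alpha w_\alpha\,\mu_\alpha(\calN_\alpha).
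\]
For a labeling of a pairwise model, this is the total strength of the edges whose endpoints have different labels.

\begin{theorem}\label{th:boundary}
In Cases I and II one can compute, in time $\tO(\Gamma N/\eps^3)$, beliefs $\mu\in\calL(J)$ and messages $m$ such that $\gap(\mu,m)\le\eps\,\partial(\mu)+\zeta$.
\end{theorem}

Our main result removes from this bound the part of the boundary that is not in doubt.

\begin{definition}\label{def:ambiguous}
An $\eps$-perturbation of $\bar\theta$ changes each cost $\bar\theta_\alpha(\bx_\alpha)$ with $\bx_\alpha\in\calN_\alpha$ by at most $\eps w_\alpha$, and keeps all other costs. Let $\calO_\eps$ be the set of $\nu\in\calL(J)$ that are optimal for at least one $\eps$-perturbation. A factor $\alpha$ with $|\alpha|\ge2$ is
\begin{itemize}
\item {\em interior} if $\nu_\alpha(\calN_\alpha)=0$ for all $\nu\in\calO_\eps$;
\item {\em pinned} if some $\bar\bx_\alpha\in\calN_\alpha$ has $\nu_\alpha(\bar\bx_\alpha)=1$ for all $\nu\in\calO_\eps$;
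\item {\em ambiguous} otherwise.
\end{itemize}
The set of ambiguous factors is $\calA_\eps$, and their total strength is $w(\calA_\eps)$.
\end{definition}

\begin{theorem}\label{th:main}
In Cases I and II there are randomized algorithms, which are not given $\calA_\eps$, with the following guarantees.\\
(a) In time $\tO(\Gamma N/\eps^3)$ one can compute $\mu\in\calL(J)$ and $m$ such that, with probability at least $1-1/N$,
\[
\gap(\mu,m)\le\eps\,w(\calA_\eps)+\zeta.
\]
(b) In time $\tO(\Gamma N/\eps^3)\cdot\poly(k,1+|\calA_\eps|)$ one can compute $\mu\in\calL(J)$ and $m$ with $\gap(\mu,m)\le\zeta$.\\
(c) Suppose that $\calA_\eps=\varnothing$. Then in time $\tO(\Gamma N/\eps^3)$ one can compute, with probability at least $1-1/N$, a minimizer $\bx$ of $f$ and messages $m$ with $f(\bx)-\Phi(m)\le\zeta$.
\end{theorem}

\noindent{\bf Remark 1~}
{\em Unary terms are never perturbed in Definition~\ref{def:ambiguous}. A large region can therefore be interior even if its preference for its label, per node, is arbitrarily small. The set $\calA_\eps$ can only shrink as $\eps$ decreases.}

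\smallskip\noindent{\bf Remark 2~}
{\em Suppose that all costs are non-negative and that non-constant labelings of $\alpha$ cost at least $w_\alpha/\rho$. Then $\partial(\mu)\le\rho\ip{\bar\theta}{\mu}$, so Theorem~\ref{th:boundary} gives relative error $\eps\rho$, up to $\zeta$. A relative error can be a much weaker guarantee than ours. On an $n\times n$ image with noisy data the energy has order $n^2$, even when the boundary has length $O(n)$.}

\section{Message passing on a hierarchy}\label{sec:algorithm}

We first solve a version of the problem in which the marginalization constraints are replaced with penalties. Give each edge of $J$ a capacity $c_{\alpha\beta}\ge0$. We assume that the non-zero capacities lie in $[1,N^{O(1)}]$ and are within a factor $|\calF|^{O(1)}$ of each other. Let $c_\alpha$ be the total capacity of the edges at $\alpha$, and let $W$ be the total capacity of all edges. For any beliefs $\mu$ define
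\[
R(\mu)=\sum_{(\alpha,\beta)\in J}c_{\alpha\beta}\|\mu_\beta-\mu_{\alpha\to\beta}\|_1,
\qquad
B(\mu)=\sum_{\alpha\in\calF}c_\alpha\,\mu_\alpha(\calN_\alpha).
\]

\begin{theorem}\label{th:core}
For any real costs $\bar\theta$ one can compute, in time $\tO(N/\eps^3)$, beliefs $\mu$ and messages $m$ such that
\begin{equation}\label{eq:core}
\ip{\bar\theta}{\mu}+R(\mu)\le\Phi(m)+\eps B(\mu)+\zeta.
\end{equation}
\end{theorem}

This section describes the algorithm, and section~\ref{sec:convergence} analyzes it. We delete the edges of capacity zero and treat each component separately, with $\zeta/|\calF|$ in place of $\zeta$. An isolated factor is simply minimized. So we assume that the graph is connected, has an edge, and has positive capacities.

Apply Theorem~\ref{th:hierarchy} to this graph. The leaves of the tree are the factors, and the root is $\calF$. We have $c_\calF=0$, and $c_C>0$ for all other clusters. Since flows come with certificates and~\eqref{eq:core} can be checked in time $O(N)$, a failed random step can be detected and repeated. We ignore such failures below.

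The parameters are
\begin{equation}\label{eq:parameters}
\begin{gathered}
\sigma=\frac{\eps}{6D\kappa},\qquad H=D(1+\lceil\log_2k\rceil),\qquad
\lambda=\frac{\sigma}{32H},\qquad \tau=\frac{32}{\sigma},\qquad p_0=\frac{\zeta}{16DW},\\
S=\Big\lceil1+\frac1\lambda\ln\frac{6H}{p_0}\Big\rceil,\qquad Q=2SH,\qquad
T=\Big\lceil\frac{2Q+\tau r\ln k}{\sigma}\Big\rceil .
\end{gathered}
\end{equation}
Note that $Q=\tO(1/\eps)$ and $T=\tO(1/\eps^2)$.

\myparagraph{Gates}
All quantities passed along the tree are non-decreasing functions of an integer $q$, called the {\em price}. Let $\xi,\xi'$ be independent random variables on $\{0,\ldots,2S\}$, each taking the value $j$ with probability proportional to $e^{-\lambda|j-S|}$. Our substitute for the minimum of two functions $g,h:\mathbb Z\to\mathbb R$ is the {\em gate}
\[
(g\oplus h)(q)=\mathbb E\min\{g(q+\xi),\,h(q+\xi')\}.
\]
We write $\bigoplus_{a\in L}$ for a fixed balanced binary tree of $k-1$ gates.

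\myparagraph{Upward pass}
The inputs are a cost vector $\theta$ and a base price $\pi\ge0$. Informally, a cluster either inherits the label $a$ of its parent, or pays $(\pi+2q)c_C$ and is {\em free} to choose its own. For a leaf $\alpha$ we set
\begin{subequations}\label{eq:dp}
\begin{equation}
U^a_\alpha(q)=\theta_\alpha(\ba),\qquad
F_\alpha(q)=(\pi+2q)c_\alpha-\tau c_\alpha\ln\Big(\frac1{|\calX_\alpha|}\sum_{\bx_\alpha}e^{-\theta_\alpha(\bx_\alpha)/(\tau c_\alpha)}\Big).
\end{equation}
For an internal cluster $C$ with children $C_1,C_2$ we set
\begin{equation}
U^a_C=M^a_{C_1}+M^a_{C_2},\qquad Z^a_C(q)=(\pi+2q)c_C+U^a_C(q),\qquad F_C=\bigoplus_{a\in L}Z^a_C.
\end{equation}
Every cluster other than the root sends to its parent the functions
\begin{equation}
M^a_C=U^a_C\oplus F_C .
\end{equation}
\end{subequations}
The result of the pass is the number $\Psi(\theta,\pi)=F_\calF(0)$.

Equations~\eqref{eq:dp} form a circuit with at most $H$ gates on any path. If every path from the output to a function has at most $\ell$ gates, then this function is needed only for $0\le q\le2S\ell\le Q$.

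\myparagraph{Downward pass}
Consider the following random traversal of the circuit. It starts at $F_\calF$ with price $0$.
\begin{itemize}
\item At a gate $g\oplus h$ with price $q$, draw fresh $\xi,\xi'$. If $g(q+\xi)\le h(q+\xi')$, move to $g$ with price $q+\xi$. Otherwise move to $h$ with price $q+\xi'$. The chosen argument is the {\em winner}.
\item At $Z^a_C$, declare $C$ free and move to $U^a_C$ with the same price.
\item At $U^a_C$ for an internal cluster, give $C$ the label $y_C=a$. Continue independently at $M^a_{C_1}$ and $M^a_{C_2}$ with the same price.
\item At $U^a_\alpha$, set $\bx_\alpha=\ba$. At $F_\alpha$, declare $\alpha$ free and draw $\bx_\alpha$ with probability proportional to $e^{-\theta_\alpha(\bx_\alpha)/(\tau c_\alpha)}$.
\end{itemize}
Each factor receives one labeling $\bx_\alpha$; different factors need not agree on shared nodes. The {\em beliefs at $(\theta,\pi)$} are the distributions $\mu_\alpha$ of these labelings. We compute them exactly, without sampling. The next fact is proved in Appendix~\ref{app:pass}.

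\begin{proposition}\label{prop:pass}
The beliefs at $(\theta,\pi)$ can be computed in time $O(N+k|\calF|Q\log Q)$.
\end{proposition}

The complete method is Algorithm~\ref{alg:main}. Its last step is described next.

\begin{algorithm}[h]
\caption{Message passing with random prices}\label{alg:main}
\begin{algorithmic}[1]
\STATE set $m^0:=0$ and $\theta^\circ_\alpha(\bx_\alpha):=\bar\theta_\alpha(\bx_\alpha)-\eps c_\alpha[\bx_\alpha\in\calN_\alpha]$
\FOR{$t=1,\ldots,T$}
\STATE compute the beliefs $\mu^t$ at $\big((t\theta^\circ)[m^{t-1}],\ \sigma t\big)$
\STATE set $m^t_{\alpha\beta}:=m^{t-1}_{\alpha\beta}+c_{\alpha\beta}\sign(\mu^t_\beta-\mu^t_{\alpha\to\beta})$ for all $(\alpha,\beta)\in J$
\ENDFOR
\STATE return $\mu=\frac1T\sum_t\mu^t$ and the messages $m$ of Proposition~\ref{prop:dual}
\end{algorithmic}
\end{algorithm}

\myparagraph{Extracting the dual solution}
Let $\Psi_t=\Psi((t\theta^\circ)[m^t],\sigma t)$. The tree is not a part of the model, so its contribution has to be moved onto the edges of $J$. The discount in line~1 leaves room for this.

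\begin{proposition}\label{prop:dual}
Messages $m$ with $\Phi(m)\ge\Psi_T/T$ can be computed in time $\tO(N)$.
\end{proposition}
\begin{proof}
Let $\theta=\theta^\circ[m^T/T]$ and $p=2\sigma$. Run ordinary dynamic programming on the tree:
\[
\bar M_\alpha(a)=\min\{\theta_\alpha(\ba),\ pc_\alpha+\min\theta_\alpha\},\quad
\bar U_C=\bar M_{C_1}+\bar M_{C_2},\quad
\bar M_C(a)=\min\{\bar U_C(a),\ pc_C+\min\bar U_C\}.
\]
Clearly $\osc\bar M_C\le pc_C$ for every cluster.

Compare this with the circuit for $\Psi_T=\Psi(T\theta,\sigma T)$. The logarithmic term of $F_\alpha$, taken with its sign, is at most $T\min\theta_\alpha+\tau c_\alpha r\ln k$. For $q\le Q$ we have $\sigma T+2q+\tau r\ln k\le pT$. An upper bound on either argument of a gate also bounds the gate. By induction, $M^a_C(q)\le T\bar M_C(a)$ for all needed $q$, and so $\Psi_T\le T\min\bar U_\calF$.

Now define vectors $g_C\in\mathbb R^L$ from the root downwards:
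\[
g_\calF=0,\qquad g_{C_i}=\omega_i(\bar U_C+g_C)-\bar M_{C_i},\qquad \omega_i=\frac{c_{C_i}}{c_{C_1}+c_{C_2}}\quad(i=1,2).
\]
This is the anisotropic diffusion step of~\cite{Kol15}, with weights proportional to capacities. It gives $g_{C_1}+g_{C_2}=g_C$ and
\[
\sum_{i}\min(\bar M_{C_i}+g_{C_i})=\min(\bar U_C+g_C)\ge\min(\bar M_C+g_C).
\]
Hence $\sum_\alpha\min(\bar M_\alpha+g_\alpha)\ge\min\bar U_\calF$. Furthermore, $\osc g_{C_i}\le\omega_i\osc g_C+2pc_{C_i}$ and $\omega_ic_C\le c_{C_i}$. By induction on the depth, $\osc g_C\le2pDc_C$.

Put $b_\alpha(a)=g_\alpha(a)-g_\alpha(0)$. For each label $a$ these numbers have zero sum, and their sum over a cluster $C$ is at most $2pDc_C$ in absolute value. Theorem~\ref{th:hierarchy} gives a flow with net inflow $b_\alpha(a)$ at each $\alpha$ and congestion at most $2pD\kappa$. Let $m'_{\alpha\beta}(\ba)$ be its value from $\alpha$ to $\beta$, and let $m'_{\alpha\beta}$ vanish on $\calN_\beta$. The $k$ flows take time $\tO(k|J|)$. We return $m=m^T/T+m'$.

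For constant labelings, $\bar\theta[m]_\alpha(\ba)=\theta_\alpha(\ba)+b_\alpha(a)\ge\bar M_\alpha(a)+b_\alpha(a)$. For $\bx_\alpha\in\calN_\alpha$ we use $\eps=3pD\kappa$ and $b_\alpha(0)=0$:
\[
\bar\theta[m]_\alpha(\bx_\alpha)\ge\theta_\alpha(\bx_\alpha)+(\eps-2pD\kappa)c_\alpha\ge\min\theta_\alpha+pc_\alpha\ge\bar M_\alpha(0)+b_\alpha(0).
\]
Since $\sum_\alpha g_\alpha(0)=0$, we get $\Phi(m)\ge\sum_\alpha\min(\bar M_\alpha+b_\alpha)=\sum_\alpha\min(\bar M_\alpha+g_\alpha)\ge\Psi_T/T$.
\end{proof}

\section{Convergence properties}\label{sec:convergence}

For the traversal at $(\theta,\pi)$, let $\varphi_C$ be the probability that $C$ is free, and let $\chi=\sum_Cc_C\varphi_C$. We need two lemmas. The first says that $(\mu,\chi)$ is a supergradient of $\Psi$.

\begin{lemma}\label{lemma:concave}
Let $\mu$ and $\chi$ correspond to $(\theta,\pi)$. Then for all $(\theta',\pi')$,
\[
\Psi(\theta',\pi')\le\Psi(\theta,\pi)+\ip{\theta'-\theta}{\mu}+(\pi'-\pi)\chi.
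\]
\end{lemma}
\begin{proof}
Primes denote the functions for $(\theta',\pi')$. Start the traversal for $(\theta,\pi)$ at any function $g$ of the circuit with price $q$. We claim that $g'(q)-g(q)$ is at most the expectation of
$\sum_\alpha(\theta'_\alpha-\theta_\alpha)(\bx_\alpha)+(\pi'-\pi)\sum_Cc_C$,
where the sums run over the factors labeled and the clusters declared free by this traversal.

For $U^a_\alpha$ this is an equality. For $F_\alpha$ it holds because the soft minimum is concave in $\theta_\alpha$, and its gradient is the distribution from which $\bx_\alpha$ is drawn. The claim is preserved by the sums in~\eqref{eq:dp}. At a gate, for each value of the noise, we bound the primed minimum by its argument that wins in the unprimed circuit. The lemma is the case $g=F_\calF$, $q=0$.
\end{proof}

The second lemma is the key step. All messages may change at once, each by the full capacity of its edge, and the loss relative to the linear prediction is only about $\sigma\chi$.

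\begin{lemma}\label{lemma:stable}
Let $\mu$ and $\chi$ correspond to $(\theta,\pi)$. Let $\theta'=\theta[\delta]$, where $|\delta_{\alpha\beta}(\bx_\beta)|\le c_{\alpha\beta}$ for all edges and labelings. Then
\[
\Psi(\theta',\pi)\ge\Psi(\theta,\pi)+\ip{\theta'-\theta}{\mu}-\sigma\chi-\zeta.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:core}}

The argument has the form of dual averaging with a known linear term~\cite{Xia10}. Let $\Psi^-_t=\Psi((t\theta^\circ)[m^{t-1}],\sigma t)$, and let $\chi^t$ be the value of $\chi$ at this point. Applying the two lemmas at this point gives
\[
\Psi^-_t\ge\Psi_{t-1}+\ip{\theta^\circ}{\mu^t}+\sigma\chi^t,\qquad
\Psi_t\ge\Psi^-_t+R(\mu^t)-\sigma\chi^t-\zeta,
\]
where the second inequality uses~\eqref{eq:adjoint} and line~4. The terms $\sigma\chi^t$ cancel. We have $\Psi_0=\Psi(0,0)\ge0$, and $R$ is convex. Summing over $t$ and using Proposition~\ref{prop:dual}, we obtain
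\[
\Phi(m)\ge\Psi_T/T\ge\ip{\theta^\circ}{\mu}+R(\mu)-\zeta.
\]
This is~\eqref{eq:core}, because $\ip{\theta^\circ}{\mu}=\ip{\bar\theta}{\mu}-\eps B(\mu)$. By Proposition~\ref{prop:pass}, each of the $\tO(1/\eps^2)$ iterations takes time $\tO(N/\eps)$. It remains to prove Lemma~\ref{lemma:stable}.

\subsection{Proof of Lemma~\ref{lemma:stable}}

Primes denote quantities for $(\theta',\pi)$. Let $h=\theta'-\theta$ and $s_C(a)=\sum_{\alpha\in C}h_\alpha(\ba)$. A constant labeling restricts to a constant labeling, so the messages on edges inside $C$ cancel in $s_C(a)$. Thus
\begin{equation}\label{eq:cancel}
|s_C(a)|\le c_C,\qquad |h_\alpha(\bx_\alpha)|\le c_\alpha.
\end{equation}

\myparagraph{A change of messages is dominated by a change of price}
Write $g'\approx_sg$ if
\[
g(q-1)\le g'(q)-s\le g(q+1)\qquad\forall q\in\mathbb Z.
\]
When two functions are added, their offsets $s$ add up. If both arguments of a gate satisfy the relation with the same $s$, then so does the gate. We claim that
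\begin{itemize}
\item[(i)] $U^a_C$ and $M^a_C$ satisfy the relation with $s=s_C(a)$;
\item[(ii)] $F_C$, $Z^a_C$ and all gates between them satisfy it with {\em every} $s\in[-c_C,c_C]$.
\end{itemize}
We go up the tree. For $U^a_\alpha$ the claim is an equality. For $F_\alpha$ it holds because $|F'_\alpha-F_\alpha|\le c_\alpha$, while one unit of price changes $F_\alpha$ by $2c_\alpha$. For an internal cluster, the claim for $U^a_C$ follows from $s_C=s_{C_1}+s_{C_2}$. If $|s|\le c_C$, then by~\eqref{eq:cancel}
\[
(Z^a_C)'(q)-s\le(\pi+2q)c_C+U^a_C(q+1)+s_C(a)-s\le Z^a_C(q+1),
\]
and the lower bound is symmetric. This gives (ii). Taking $s=s_C(a)$ in (ii) then gives (i) for $M^a_C$, both for leaves and for internal clusters.

In particular, the two arguments of every gate satisfy the relation with a common offset. Suppose that under $\theta$ an argument evaluated at price $q_1$ wins against the other one evaluated at $q_2$. Then
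\begin{equation}\label{eq:wins}
\text{under $\theta'$ the same argument wins at the prices $q_1-1$ and $q_2+1$.}
\end{equation}
Strict inequalities remain strict here, so the rule for ties causes no difficulty.

\myparagraph{Shifting the noise}
We use the shift argument for exponential noise of Kalai and Vempala~\cite{KV05}, applied to prices. Fix a non-root cluster $C$. Follow only the branch of the traversal that leads to $C$, until $C$ receives its label or labeling. The {\em outcome} $o$ is the sequence of winners on this branch, together with $\bx_\alpha$ if $C$ is a leaf $\alpha$. It determines the label of the parent of $C$, whether $C$ is free, and the label or labeling of $C$.

Draw $H$ pairs of noise values in advance, and use the $\ell$-th pair at the $\ell$-th gate of the branch. Call the noise {\em good} if all $2H$ values lie in $[1,2S-2]$. It is bad with probability at most $6He^{-\lambda(S-1)}\le p_0$.

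Take good noise that produces a given sequence of winners under $\theta$, and shift it as follows. At the first gate, subtract $1$ from the noise of the winner and add $1$ to that of the loser. At every later gate, keep the noise of the winner and add $2$ to that of the loser. By~\eqref{eq:wins} and induction, the shifted noise produces the same winners under $\theta'$, and after each gate the price is exactly one less than in the original traversal.

For a fixed sequence of winners, the shift is a translation and hence injective. It stays within the support, and it multiplies the probability of a noise vector by at least $e^{-2\lambda H}$. At a free leaf, passing from $\theta$ to $\theta'$ multiplies the probability of each labeling by at least $e^{-2/\tau}$. Since $2\lambda H+2/\tau=\sigma/8$, the distributions $P,P'$ of the outcome satisfy $P'(o)\ge e^{-\sigma/8}P(o,\text{good})$. Therefore
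\[
P(o)-P'(o)\le\tfrac\sigma8P(o)+P(o,\text{bad}).
\]
The same holds with $P$ and $P'$ exchanged, because $\theta=\theta'[-\delta]$.

Let $d_C$ be the sum of $|P(o)-P'(o)|$ over the outcomes in which $C$ is free. We have $d_C\le\frac\sigma8(\varphi_C+\varphi'_C)+2p_0$ and $\varphi'_C\le\varphi_C+d_C$. Since $\sigma\le1$, this gives
\begin{equation}\label{eq:dC}
d_C\le\tfrac\sigma2\varphi_C+4p_0.
\end{equation}

\myparagraph{Summing over the tree}
Consider one traversal and a non-root cluster $C$ whose parent has label $a$. Let $j_C=s_C(y_C)-s_C(a)$ if $C$ is internal, and $j_C=h_\alpha(\bx_\alpha)-s_\alpha(a)$ if $C$ is a leaf $\alpha$. The number $j_C$ is a function of the outcome for $C$. It vanishes unless $C$ is free, and $|j_C|\le2c_C$ by~\eqref{eq:cancel}.

Since $s_C=s_{C_1}+s_{C_2}$ and $s_\calF=0$, the sum telescopes: $\sum_Cj_C=\sum_\alpha h_\alpha(\bx_\alpha)$. Every edge leaves at most $2D$ clusters, so $\sum_Cc_C\le2DW$. Taking expectations and using~\eqref{eq:dC}, we get
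\[
|\ip{h}{\mu'}-\ip{h}{\mu}|\le\sum_C2c_Cd_C\le\sigma\chi+16p_0DW=\sigma\chi+\zeta.
\]
Finally, Lemma~\ref{lemma:concave} applied at $(\theta',\pi)$ gives $\Psi(\theta',\pi)\ge\Psi(\theta,\pi)+\ip{h}{\mu'}$. This proves the lemma. \qed

\section{Proofs of the main theorems}\label{sec:main}

For Theorem~\ref{th:main}(b) we need to exempt a small set $Y$ of non-unary factors from the error. Let $\partial^Y$ and $B^Y$ be the sums $\partial$ and $B$ with the terms for $\alpha\in Y$ omitted. Theorem~\ref{th:boundary} is the case $Y=\varnothing$ of the following statement.

\begin{theorem}\label{th:exempt}
In Cases I and II one can compute $\mu\in\calL(J)$ and $m$ with $\gap(\mu,m)\le\eps\,\partial^Y(\mu)+\zeta$. The time is $\tO(\Gamma N/\eps^3)$, multiplied by $\poly(k,|Y|)$ if $Y\ne\varnothing$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:exempt}}

We use two propositions, proved in Appendices~\ref{app:exempt} and~\ref{app:repair}.

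\begin{proposition}\label{prop:exempt}
Let $Y\ne\varnothing$, and let $d$ be the number of message components on the edges incident to $Y$. Theorem~\ref{th:core} holds with $B^Y$ in place of $B$, if the time is multiplied by $\poly(d)$.
\end{proposition}

\begin{proposition}\label{prop:repair}
Let $\Lambda=3(3k)^rr^2\Delta^2$. Given any beliefs $\mu$, one can compute in time $N(k^r\Delta)^{O(1)}$ beliefs $\hat\mu\in\calL(J)$ such that
\[
\sum_{\alpha\in\calF}\|\hat\mu_\alpha-\mu_\alpha\|_1\le\Lambda\sum_{(\alpha,\beta)\in J}\|\mu_\beta-\mu_{\alpha\to\beta}\|_1.
\]
\end{proposition}

We have $d\le rk|Y|$ in Case I and $d\le r\Delta k^r|Y|$ in Case II. In each case we will choose capacities and apply Theorem~\ref{th:core} or Proposition~\ref{prop:exempt} to get
\begin{equation}\label{eq:penalized}
\ip{\bar\theta}{\mu}+R(\mu)\le\Phi(m)+\eps\,\partial^Y(\mu)+\zeta.
\end{equation}
We will then find $\hat\mu\in\calL(J)$ such that
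\begin{equation}\label{eq:repair}
\ip{\bar\theta}{\hat\mu}\le\ip{\bar\theta}{\mu}+\tfrac12R(\mu),\qquad
\partial^Y(\mu)\le\partial^Y(\hat\mu)+\tfrac12R(\mu).
\end{equation}
Since $\eps\le1$, these inequalities imply $\gap(\hat\mu,m)\le\eps\,\partial^Y(\hat\mu)+\zeta$.

\myparagraph{Case I}
Let $c_{\alpha\{v\}}=w_\alpha$. Then $B^Y\le r\partial^Y$, so accuracy $\eps/r$ gives~\eqref{eq:penalized}.

Keep the beliefs $\mu_v$ of the singletons. For $|\alpha|\ge2$, draw $\bx_\alpha$ from $\mu_\alpha$ and modify each coordinate $v$ as follows. Keep its label $a$ with probability $\min\{1,\mu_v(a)/\mu_{\alpha\to v}(a)\}$. Otherwise draw a new label with probability proportional to the positive part of $\mu_v-\mu_{\alpha\to v}$. The resulting distribution $\hat\mu_\alpha$ has marginals $\mu_v$, and it can be computed in time $O(|\alpha||\calX_\alpha|)$. The labeling changes with probability at most $\frac12\sum_{v\in\alpha}\|\mu_v-\mu_{\alpha\to v}\|_1$. Since $\osc\bar\theta_\alpha\le w_\alpha$, this gives~\eqref{eq:repair}.

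\myparagraph{Case II}
First suppose that $\osc\bar\theta_v\le2\Delta w$ for all nodes $v$. Give every edge capacity $2\Lambda\Delta w$. A factor has at most $r\Delta$ incident edges, so $B^Y\le2r\Lambda\Delta^2\partial^Y$, and accuracy $\eps/(2r\Lambda\Delta^2)$ gives~\eqref{eq:penalized}. Proposition~\ref{prop:repair} gives $\hat\mu\in\calL(J)$ with $\sum_\alpha\|\hat\mu_\alpha-\mu_\alpha\|_1\le R(\mu)/(2\Delta w)$. This implies~\eqref{eq:repair}, because $|\ip{g}{\hat\mu_\alpha-\mu_\alpha}|\le\frac12\osc g\cdot\|\hat\mu_\alpha-\mu_\alpha\|_1$ for any vector $g$.

For general unary terms, we apply this argument to the costs in which each $\bar\theta_v$ is truncated at $\min\bar\theta_v+2\Delta w$. Undoing the truncation can only increase $\Phi(m)$. In $\hat\mu$, we replace every truncated label of $v$ with a fixed minimizer of $\bar\theta_v$, in all factors containing $v$. The result is in $\calL(J)$ and uses no truncated label.

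Let $u$ be the total mass moved, summed over the nodes. The unary cost decreases by $2\Delta wu$. The remaining cost and $\partial^Y$ each change by at most $\Delta wu$. So the cost minus $\eps\partial^Y$ does not increase, and the bound on the gap is preserved. \qed

\subsection{Proof of Theorem~\ref{th:main}(a,c)}

The idea is to rename the labels so that our current guess of the solution becomes constant. The boundaries that were guessed correctly then stop contributing to the error.

\myparagraph{Rounding}
For $\nu\in\calL(J)$, let ${\tt Round}(\nu)$ be the labeling $z_v=\arg\min_aE_a/\nu_v(a)$, where the $E_a$ are independent standard exponential variables shared by all nodes~\cite{KT02,BNS13}. Then $z_v$ has distribution $\nu_v$, and
\begin{equation}\label{eq:round}
\Pr[\bz_\alpha\in\calN_\alpha]\le r\,\nu_\alpha(\calN_\alpha),\qquad
\Pr[\bz_\alpha\ne\bx_\alpha]\le r\,(1-\nu_\alpha(\bx_\alpha))\quad\forall\bx_\alpha .
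\end{equation}
The second inequality is a union bound over the nodes of $\alpha$. For the first, let $t=\nu_\alpha(\calN_\alpha)$. If $\nu_v(a)>0$ for all $v\in\alpha$, then
\[
\Pr[\bz_\alpha=\ba]=\Big(\sum_{b\in L}\max_{v\in\alpha}\frac{\nu_v(b)}{\nu_v(a)}\Big)^{-1}
\ge\frac{\min_v\nu_v(a)}{\sum_b\max_v\nu_v(b)}\ge\frac{\nu_\alpha(\ba)}{1-t+rt}.
\]
Otherwise $\nu_\alpha(\ba)=0$. Summing over $a$ gives $\Pr[\bz_\alpha\in\calN_\alpha]\le rt/(1-t+rt)\le rt$.

\myparagraph{Distance on the unambiguous factors}
For $\nu\in\calL(J)$ define
\[
\dist(\nu)=\sum_{\alpha\ \rm interior}w_\alpha\nu_\alpha(\calN_\alpha)+\sum_{\alpha\ \rm pinned}w_\alpha(1-\nu_\alpha(\bar\bx_\alpha)).
\]
Up to an additive constant, $\ip{\bar\theta}{\nu}-\eps\dist(\nu)$ is the objective of an $\eps$-perturbation. Its minimizers lie in $\calO_\eps$, where $\dist$ vanishes, so its minimum is at least $\OPT$. Therefore, for all $\nu\in\calL(J)$ and all $m$,
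\begin{equation}\label{eq:sharp}
\eps\dist(\nu)\le\ip{\bar\theta}{\nu}-\OPT\le\gap(\nu,m).
\end{equation}
A growth inequality of this kind was proved for stable Potts models in~\cite{LRSV21}.

We subtract labelings modulo $k$. For an interior factor, let $\bar\bx_\alpha$ be the zero labeling. For a labeling $\bz$ of $V$, let $e(\bz)$ be the total strength of the unambiguous factors with $\bar\bx_\alpha-\bz_\alpha\in\calN_\alpha$. By~\eqref{eq:round} and~\eqref{eq:sharp},
\begin{equation}\label{eq:next}
\mathbb E\,e({\tt Round}(\nu))\le r\dist(\nu)\le r\gap(\nu,m)/\eps.
\end{equation}

\myparagraph{One round}
A round takes a labeling $\bz$ and a set $Y$. It renames each label $a$ of node $v$ to $a-z_v$, which changes neither the strengths nor the relaxation. It applies Theorem~\ref{th:exempt} with accuracies $\eps'=\eps/(16r)$ and $\zeta'=\zeta/8$, and restores the names. The result is a pair $(\mu,m)$ whose gap $g$ satisfies
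\begin{equation}\label{eq:oneround}
g\le\eps'\sum_{\alpha\notin Y}u_\alpha+\zeta',\qquad
u_\alpha=w_\alpha\,\mu_\alpha(\{\bx_\alpha\mid\bx_\alpha-\bz_\alpha\in\calN_\alpha\}).
\end{equation}
In particular $g\le\bar g$, where $\bar g=1+\sum_\alpha w_\alpha$.

Let $\alpha$ be unambiguous. If $\bx_\alpha-\bz_\alpha$ is non-constant, then so is $\bar\bx_\alpha-\bz_\alpha$ or $\bx_\alpha-\bar\bx_\alpha$. In the latter case $\bx_\alpha$ is counted in $\dist$. Hence
\begin{equation}\label{eq:settled}
\sum_{\alpha\notin\calA_\eps}u_\alpha\le e(\bz)+\dist(\mu)\le e(\bz)+g/\eps.
\end{equation}

\myparagraph{Part (a)}
Run rounds $j=1,2,\ldots$ with $Y=\varnothing$, taking $\bz^1=0$ and $\bz^{j+1}={\tt Round}(\mu^j)$. By~\eqref{eq:oneround} and~\eqref{eq:settled},
$g_j\le2\eps'(e(\bz^j)+w(\calA_\eps))+2\zeta'$. Together with~\eqref{eq:next}, this gives
\[
\mathbb E\,g_{j+1}\le\tfrac18\mathbb E\,g_j+\tfrac1{16}\eps\,w(\calA_\eps)+\tfrac14\zeta.
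\]
After $O(\log(\bar g/\zeta))$ rounds the expected gap is at most $\frac12(\eps\,w(\calA_\eps)+\zeta)$. By Markov's inequality the required bound holds with probability at least $\frac12$. We repeat the process $O(\log N)$ times and keep the pair with the smallest gap. This reduces the failure probability to $1/(2N)$.

\myparagraph{Part (c)}
Let $\nu$ be optimal for $\bar\theta$, so that $\nu\in\calO_\eps$. On an interior factor all node marginals of $\nu$ coincide, and on a pinned factor they are integral. Hence the restriction of ${\tt Round}(\nu)$ to any factor $\alpha$ has distribution $\nu_\alpha$, and the expected energy is $\OPT$. Since $f\ge\OPT$ everywhere, any outcome $\bx^*$ of positive probability has $f(\bx^*)=\OPT$. It also has $e(\bx^*)=0$.

Run part (a) with $\min\{\zeta,\eps/(2r)\}$ in place of $\zeta$, and suppose that it succeeds. Then $f(\bx^*)-\Phi(m)\le\zeta$. By~\eqref{eq:next}, the labeling $\bz={\tt Round}(\mu)$ has $\mathbb E\,e(\bz)\le\frac12$. Strengths are positive integers, so $e(\bz)=0$ with probability at least $\frac12$. In that event $\bx^*-\bz$ is constant on every factor, and by connectivity on $V$. So $\bx^*$ is one of the $k$ labelings $\bz+\ba$, all of which can be evaluated in time $\tO(N)$. We draw $O(\log N)$ labelings $\bz$ and return the best shift found. \qed

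\subsection{Proof of Theorem~\ref{th:main}(b)}

We use the same rounds, but now grow $Y$ by random sampling, in the spirit of Clarkson's algorithm~\cite{Cla95}. Start with $\bz^1=0$ and $Y_1=\varnothing$. If round $j$ gives $g_j\le\zeta$, stop. Otherwise $\sum_{\alpha\notin Y_j}u_\alpha>0$ by~\eqref{eq:oneround}. Pick a factor $\alpha\notin Y_j$ with probability proportional to $u_\alpha$, and set $Y_{j+1}=Y_j\cup\{\alpha\}$ and $\bz^{j+1}={\tt Round}(\mu^j)$.

To bound the number of rounds, define
\[
G_j=4\eps'e(\bz^j)+2\zeta',\qquad \ell=\log_2\frac{\bar g}{2\zeta'},\qquad
X_j=\log_2G_j+2\ell\,|\calA_\eps\setminus Y_j|.
\]
We have $2\zeta'\le G_j\le\bar g$. Thus $X_j$ stays in a fixed interval of length $K=(2|\calA_\eps|+1)\ell$.

Condition on the history up to the computation of $(\mu^j,m^j)$, and suppose that $g_j>\zeta$. By~\eqref{eq:next}, $\mathbb E\,G_{j+1}\le g_j/4+\zeta/4\le g_j/2$. Jensen's inequality gives $\mathbb E\log_2G_{j+1}\le\log_2g_j-1$. There are two cases.
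\begin{itemize}
\item Unambiguous factors contribute at least half of $\sum_{\alpha\notin Y_j}u_\alpha$. Then~\eqref{eq:oneround} and~\eqref{eq:settled} give $g_j\le2\eps'(e(\bz^j)+g_j/\eps)+\zeta'$, and so $g_j\le G_j$.
\item Otherwise the new element of $Y$ is ambiguous with probability at least $\frac12$. The second term of $X_j$ then drops by at least $\ell$ in expectation, while $\log_2g_j\le\log_2G_j+\ell$.
\end{itemize}
In both cases $\mathbb E\,X_{j+1}\le X_j-1$.

It follows that, from any state, the expected number of further rounds that do not stop is at most $K$. By Markov's inequality, each block of $\lceil2K\rceil$ rounds contains the last round with conditional probability at least $\frac12$. Every fixed moment of the number of rounds is therefore polynomial in $K=\tO(1+|\calA_\eps|)$. Since $|Y_j|<j$, the time bound follows from Theorem~\ref{th:exempt}. \qed

\section{Conclusions}

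For the basic relaxation with polynomially bounded strengths, we showed that $\tO(N/\eps^3)$ operations suffice to bound the duality gap in terms of the ambiguous factors alone. The remaining gap can be reduced to any $\zeta$ at a further cost polynomial in the numbers of these factors and of labels. The same holds for nested factors with equal strengths, with an overhead that depends on the table size and the degree.

Several questions remain. We do not know whether the product in Theorem~\ref{th:main}(b) can be replaced with a sum, or whether the overhead in Case II is necessary. The dependence on $\eps$ may be improvable by acceleration. It would also be interesting to see whether a hierarchy with random prices is useful in practice, for example after SRMP has stalled.

\appendix

\section{Proof of Proposition~\ref{prop:pass}}\label{app:pass}

The soft minima and the distributions at the leaves take time $O(N)$. The circuit has $O(k|\calF|)$ functions, each stored for at most $Q+1$ prices. It suffices to process one gate $g\oplus h$ in time $O(Q\log Q)$ in each direction.

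Let $p(i)=\Pr[\xi=i]$ and $\bar p(i)=\Pr[\xi\ge i]$. The integers split into $O(1)$ intervals on each of which $p$ and $\bar p$ are linear combinations of $1$, $e^{\lambda i}$ and $e^{-\lambda i}$. Let $j(i)$ be the smallest stored price $j$ with $h(j)\ge g(i)$. If there is none, let it be one more than the largest stored price. The functions $g,h$ are non-decreasing, and hence so is $j(\cdot)$. Starting from price $q$, the traversal moves to $g$ with price $i$ with probability
\[
P(q,i)=p(i-q)\,\bar p(j(i)-q).
\]

In the upward pass, $g$ contributes $\sum_iP(q,i)g(i)$ to $(g\oplus h)(q)$. For fixed $q$, both $i-q$ and $j(i)-q$ are monotone in $i$. Binary search therefore splits the range of $i$ into $O(1)$ intervals on which both formulas are fixed. On each of them the summand is a linear combination of the nine sequences $g(i)e^{\lambda(si+s'j(i))}$ with $s,s'\in\{-1,0,1\}$. Their prefix sums give the contribution in time $O(\log Q)$ for each $q$.

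In the downward pass, let $\rho(q)$ be the probability of visiting the gate with price $q$. The probability passed to $g$ at price $i$ is $\sum_q\rho(q)P(q,i)$. It is obtained in the same way from the prefix sums of $\rho(q)e^{\lambda sq}$ for $s\in\{-2,\ldots,2\}$.

The argument $h$ is handled symmetrically, with a strict inequality. A function is visited at most once, so the probabilities arriving from its different parents add up. Finally, $\mu_\alpha$ is the mixture of the $k$ constant labelings and the distribution used at $F_\alpha$, weighted by the probabilities of visiting $U^a_\alpha$ and $F_\alpha$. \qed

\section{Proof of Proposition~\ref{prop:exempt}}\label{app:exempt}

We handle the messages at $Y$ by the ellipsoid method, and recover the beliefs from an accuracy certificate as in~\cite{NOR10}.

Let $\Omega$ be the box of messages $y$ that vanish outside the edges incident to $Y$ and satisfy $|y_{\alpha\beta}(\bx_\beta)|\le c_{\alpha\beta}$. After discarding coordinates of capacity zero and rescaling, we identify $\Omega$ with $[-1,1]^d$. (If no coordinate remains, then $B^Y=B$ and there is nothing to prove.) Let $R',B'$ be defined as $R,B$, with the capacities of the edges incident to $Y$ set to zero. Then $B'\le B^Y$, and by~\eqref{eq:adjoint}
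\begin{equation}\label{eq:box}
\max_{y\in\Omega}\ip{\bar\theta[y]}{\mu}+R'(\mu)=\ip{\bar\theta}{\mu}+R(\mu).
\end{equation}

A {\em query} at $y^j\in\Omega$ applies Theorem~\ref{th:core} to the costs $\bar\theta[y^j]$ with the reduced capacities. It returns $\mu^j,m^j$ such that the affine function
\[
\phi_j(y)=\ip{\bar\theta[y]}{\mu^j}+R'(\mu^j)-\eps B'(\mu^j)
\]
satisfies $\phi_j(y^j)\le\Phi(y^j+m^j)+\zeta$. In the rescaled coordinates, $\phi_j$ is $2W$-Lipschitz in the maximum norm.

Run the ellipsoid method from the ball of radius $\sqrt d$. If the center lies outside $\Omega$, cut parallel to a violated facet. Otherwise query the center $y^j$ and keep the half-space $\{y\mid\phi_j(y)\ge\phi_j(y^j)\}$; if $\phi_j$ is constant, stop. We claim that after $O(d^2\log(2dW/\zeta))$ steps, every $y\in\Omega$ has $\phi_j(y)\le\phi_j(y^j)+\zeta$ for some query $j$. This is clear if we stopped early. Otherwise, if it failed for some $y$, then all points of $\Omega$ within distance $\zeta/(2W)$ of $y$ would survive every cut. They have volume at least $(\zeta/(2W))^d$, which exceeds the volume of the last ellipsoid.

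Let $m$ be the vector $y^j+m^j$ with the largest value of $\Phi$. We have shown that $\max_{y\in\Omega}\min_j\phi_j(y)\le\Phi(m)+2\zeta$. By the minimax theorem, some convex combination of the $\phi_j$ has the same maximum over $\Omega$. Finding it is an explicit LP with $\tO(d^2)$ variables. Its data are polynomially bounded after subtracting a common constant, since we can discard any $\phi_j$ with $\phi_j(0)>\min_i\phi_i(0)+4W$. Solving it to accuracy $\zeta$ takes time $\tO(\poly(d))$ and gives convex weights $\rho_j$ with
\[
\max_{y\in\Omega}\sum_j\rho_j\phi_j(y)\le\Phi(m)+3\zeta.
\]
Let $\mu=\sum_j\rho_j\mu^j$. Since $R'$ is convex and $B'$ is linear, equation~\eqref{eq:box} gives $\ip{\bar\theta}{\mu}+R(\mu)\le\Phi(m)+\eps B^Y(\mu)+3\zeta$. It remains to replace $\zeta$ with $\zeta/3$. \qed

\section{Proof of Proposition~\ref{prop:repair}}\label{app:repair}

As in the work of Raghavendra and Steurer~\cite{RS09}, we first restore the equalities and then mix in uniform noise to restore non-negativity. Here the amount of noise has to be chosen locally.

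Let $\eta=\sum_{(\alpha,\beta)\in J}\|\mu_\beta-\mu_{\alpha\to\beta}\|_1$. Let $\eta_\gamma$ be the part of this sum that comes from edges $(\alpha,\beta)$ with $\beta\cap\gamma\ne\varnothing$. Then $\sum_\gamma\eta_\gamma\le r\Delta\eta$.

\myparagraph{Equalities}
Let $P_v$ be the linear operator on signed measures that replaces coordinate $v$ with an independent uniform label, and let $P_A=\prod_{v\in A}P_v$. On measures over $\calX_\alpha$ we have
\[
I=\sum_{A\subseteq\alpha}P_{\alpha\setminus A}\prod_{v\in A}(I-P_v).
\]
The term for $A$ depends only on the marginal $\nu$ of its argument on $A$; denote it by $E_{\alpha,A}(\nu)$. We have $\|E_{\alpha,A}(\nu)\|_1\le2^{|A|}\|\nu\|_1$. The marginal of $E_{\alpha,A}(\nu)$ on $\beta\subseteq\alpha$ is $E_{\beta,A}(\nu)$ if $A\subseteq\beta$, and zero otherwise.

For each non-empty $A$, consider the subgraph of $(\calF,J)$ induced by the factors containing $A$, and choose a representative in each of its components. For $\alpha\supseteq A$, let $\nu_{\alpha,A}=\mu_{\gamma\to A}$, where $\gamma$ represents the component of $\alpha$. Let $\nu_{\alpha,\varnothing}=1$, and set
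\[
\tilde\mu_\alpha=\sum_{A\subseteq\alpha}E_{\alpha,A}(\nu_{\alpha,A}).
\]
These signed measures have total mass $1$. They satisfy the equalities of $\calL(J)$, because $\nu_{\alpha,A}=\nu_{\beta,A}$ whenever $(\alpha,\beta)\in J$ and $A\subseteq\beta$. Following a simple path to the representative shows that $\|\nu_{\alpha,A}-\mu_{\alpha\to A}\|_1\le\eta_\alpha$. Hence $\|\tilde\mu_\alpha-\mu_\alpha\|_1\le3^r\eta_\alpha$.

\myparagraph{Non-negativity}
Define
\[
p_v=\min\{1,\ (3k)^r\max_{\alpha\ni v}\eta_\alpha\},\qquad
\Pi_\alpha=\int_0^1P_{\{v\in\alpha\,\mid\,p_v>t\}}\,dt,\qquad
\hat\mu_\alpha=\Pi_\alpha\tilde\mu_\alpha.
\]
The operators $\Pi_\alpha$ commute with marginalization, so $\hat\mu$ still satisfies the equalities.

Let $p=\min_{v\in\alpha}p_v$. If $p=1$, then $\hat\mu_\alpha$ is uniform. Otherwise $p\ge(3k)^r\eta_\alpha$, so every entry of $\Pi_\alpha\mu_\alpha$ is at least $pk^{-r}\ge3^r\eta_\alpha$. On the other hand, $\|\Pi_\alpha(\tilde\mu_\alpha-\mu_\alpha)\|_1\le3^r\eta_\alpha$. Thus $\hat\mu_\alpha\ge0$ in both cases, and $\hat\mu\in\calL(J)$.

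Finally, $\|\hat\mu_\alpha-\mu_\alpha\|_1\le3^r\eta_\alpha+2\sum_{v\in\alpha}p_v$ and $\sum_vp_v\le r(3k)^r\sum_\alpha\eta_\alpha$. Summing over $\alpha$ bounds the total change by $(3^r+2\Delta r(3k)^r)\,r\Delta\eta\le\Lambda\eta$. All steps take $(k^r\Delta)^{O(1)}$ operations per factor. \qed

\end{document}
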